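# Production planning and inventories optimization with several goods: Concavity of the value for gross complements with submodular storage costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm plans the production and sales of $n$ goods in continuous time, in a deterministic and stationary environment with discounting. Its revenue is concave and its production cost is convex. The resulting net profit is assumed to be differentiable and strictly concave, with bounded marginal values and fixed salvage prices. The joint storage cost is only required to be non-decreasing, lower semicontinuous and submodular, so it may include fixed charges and economies of scale and scope. We prove that if the goods are gross complements, which includes independent goods, then the optimal inventory path is unique and non-increasing. Its value is jointly concave in the horizon and the initial inventories, although the profit functional need not be concave. Conversely, if the goods are not gross complements, concavity of the value fails for some horizon and some sum of one-good fixed charges. For gross complements we also approximate the problem by a concave program, with an error bound that does not depend on the submodular storage cost.

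*JEL classification:* C61; D21; D42

*Keywords:* Production planning; Inventory management; Increasing returns; Submodularity; Hidden convexity

## 1. Introduction

A firm holds stocks of several goods in common facilities. Over a finite period, it chooses how fast to produce and to sell each good so as to maximize its discounted profit. Storage typically has increasing returns: a warehouse is rented whether it is full or not, and goods stored together share its cost. We ask when the conclusions of the convex theory of production planning survive such costs.

That theory goes back to Arrow et al. (1958). Sales became a decision variable with Pekelman (1974) and Feichtinger and Hartl (1985). For one good and a general storage cost, Chazal et al. (2003) proved that an optimal plan exists once a bulk sale is allowed at time 0, and gave necessary conditions. To obtain uniqueness, sufficiency and a construction of the plan, Chazal et al. (2008) assumed that the storage cost is convex. They found a threshold above which the initial inventory is sold in bulk, and asked whether it increases with the horizon.

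Some one-dimensional results are known without convexity. Rokhlin and Mironenko (2016) show that the value is concave for one good with a non-convex production cost, an infinite horizon and no storage cost. For a single queue without discounting, non-decreasing holding costs suffice for the optimal service rate to be monotone (Stidham and Weber, 1989; George and Harrison, 2001). We know of no corresponding result for several interacting goods.

Here the goods may interact through the revenue, the production cost and the storage cost. The storage cost is non-decreasing and submodular, and need not be convex or continuous. Under the regularity assumption (H) below on revenue and production, our main result is an equivalence:

> The value of the firm is concave in its inventories, for every horizon and every submodular storage cost, if and only if the goods are gross complements.

For gross complements, the optimal inventory path is moreover unique and non-increasing. Increasing returns in storage then never produce increasing returns to inventory. In the same setting the threshold property extends to $n$ goods, and the problem can be approximated by a concave program. The backward characterization of Chazal et al. (2008) also extends when the storage cost is smooth.

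The proof averages two plans through the dates at which each inventory level is reached. Convexity in terms of inverse functions was used for phase transition profiles by Alberti and Bellettini (1998) and, with two components, by Carlen et al. (2009). It is the one-dimensional case of the displacement convexity of McCann (1997). A submodular cost becomes convex in these variables by the theorem of Lovász (1983), extended to continuous domains by Bach (2019).

These ideas do not handle a profit that couples the rates of different goods, because the averaging changes which sales take place at the same time. We therefore use the averaged plan only as a capacity schedule, and optimize again below it. Complementarity then gives an additive majorant of the profit which is exact along the new plan. This majorant is built like the potentials of comonotone transport (Lorentz, 1953; Carlier, 2003).

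Section 2 sets up the model. Section 3 states the main results, and Section 4 gives the concave program. The proofs are in Section 5, except for that of the backward characterization, which is in Appendix A.

## 2. The model formulation

Vectors are ordered coordinatewise. We write $q\gg b$ when $q_i>b_i$ for all $i$, and $|\cdot|$ for the $\ell^1$ norm.

Selling at rates $x\in\mathbb R^n_+$ yields the revenue rate $\pi(x)$, and producing at rates $y\in\mathbb R^n_+$ costs $c(y)$. Inventories depend only on the depletion rate $\xi=x-y$, so we work with the concave *net profit*

$$\Pi(\xi)\triangleq\sup\{\pi(x)-c(y)\mid x,y\ge0,\ x-y=\xi\},\qquad \xi\in\mathbb R^n .$$

**Standing assumption (H).**

(i) $\pi$ is concave and $c$ is convex. Both are non-decreasing and vanish at 0.

(ii) There is a vector $b\ge0$ of salvage prices such that $\pi(x)=b\cdot x+o(|x|)$ as $|x|\to\infty$.

(iii) $\Pi$ is finite on $\mathbb R^n$ and differentiable at every point of $\mathbb R^n_+$. On $\mathbb R^n_+$ it is strictly concave and its partial derivatives are bounded by a constant $M$.

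For $n=1$ this follows from the standing assumptions of Chazal et al. (2008).

A *storage cost* is a non-decreasing, lower semicontinuous function $s:\mathbb R^n_+\to\mathbb R_+$ with $s(0)=0$. It is *submodular* if

$$s(S\vee S')+s(S\wedge S')\le s(S)+s(S')\qquad\text{for all }S,S'.$$

This says that the presence of one good does not raise the incremental cost of storing another. Every additive storage cost $\sum_i s_i(S_i)$ is submodular, so the condition is void for $n=1$. Other examples are concave non-decreasing functions of the total volume, a rent due as soon as some $S_i$ exceeds a level $\sigma_i$, and sums of such costs.

A *path with horizon $T$* is an absolutely continuous map $S:[0,T]\to\mathbb R^n_+$. Its *rate* $\xi=-\dot S$ may have coordinates of either sign. Given initial inventories $z\in\mathbb R^n_+$, a *plan for $(T,z)$* is a path with $S(0)\le z$. The difference $z-S(0)$ is sold in bulk at time 0. For a discount rate $\lambda>0$, the profit is

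$$\mathcal F(S)\triangleq b\cdot(z-S(0))+\int_0^Te^{-\lambda t}\,[\Pi(\xi(t))-s(S(t))]\,dt\ \in[-\infty,\infty).$$

The value $V(T,z)$ is the supremum of $\mathcal F$ over all plans for $(T,z)$. For $n=1$ this is the relaxed problem of Chazal et al. (2003, 2008). The unknown is the inventory path, and uniqueness always refers to it.

**Remark 1.**

(1) $\nabla\Pi$ is continuous on $\mathbb R^n_+$, and $\nabla\Pi\gg b$ there. Indeed, $t\mapsto\Pi(\xi+te_i)$ is strictly concave and is at least $\pi(\xi+te_i)=b_it+o(t)$.

(2) If $b\ll v\le\nabla\Pi(\delta)$ for some $\delta\ge0$, then $\sup_{\xi\in\mathbb R^n}\{\Pi(\xi)-v\cdot\xi\}<\infty$. This supremum is the sum of the two nonnegative terms $\sup_x\{\pi(x)-v\cdot x\}$ and $\sup_y\{v\cdot y-c(y)\}$. The first is finite by (ii). The second is non-decreasing in $v$ and finite at $\nabla\Pi(\delta)$. Letting $v$ decrease to $b$ gives $\Pi(\xi)=b\cdot\xi+o(|\xi|)$ on $\mathbb R^n_+$.

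(3) It follows that, for $q\gg b$, the problem

$$H(q)\triangleq\max_{\xi\ge0}\{\Pi(\xi)-q\cdot\xi\}$$

has a unique solution $D(q)$. The function $H$ is convex and $C^1$, with $\nabla H=-D$. For $\delta\ge0$,

$$\delta=D(q)\iff \nabla\Pi(\delta)\le q,\ \text{ with }\partial_i\Pi(\delta)=q_i\text{ whenever }\delta_i>0. \tag{1}$$

Thus $D(q)$ is the rate at which the firm would draw on its stocks if it were charged the prices $q$ for them. We say that the goods are **gross complements** if

$$b\ll q\le q'\ \Longrightarrow\ D(q)\ge D(q').$$

By Topkis (1978), this holds when $\Pi$ is supermodular. That covers independent goods, complementary demands ($\pi$ supermodular, $c$ additive) and cost complementarities ($\pi$ additive, $c$ submodular). It always holds for $n=1$.

It is convenient to remove the salvage prices. Put

$$\tilde\Pi(\xi)\triangleq\Pi(\xi)-\Pi(0)-b\cdot\xi,\qquad \tilde s(S)\triangleq s(S)+\lambda\, b\cdot S,$$

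$$R(S)\triangleq\int_0^Te^{-\lambda t}\tilde\Pi(\xi(t))\,dt,\qquad C(S)\triangleq\int_0^Te^{-\lambda t}\tilde s(S(t))\,dt .$$

With $V_0(T,z)\triangleq b\cdot z+\Pi(0)(1-e^{-\lambda T})/\lambda$, an integration by parts gives

$$\mathcal F(S)=V_0(T,z)+R(S)-C(S)-e^{-\lambda T}b\cdot S(T). \tag{2}$$

The function $V_0$ is concave because $\Pi(0)\ge0$.

## 3. Characterization of the optimal plan

### 3.1. Uniqueness and concavity

**Theorem 2.** *Assume that the goods are gross complements and that the storage cost is submodular.*

1. *For every $(T,z)$ there is a unique optimal plan. Each of its coordinates is a convex, non-increasing function of time which vanishes at $T$.*
2. *$V$ is concave on $(0,\infty)\times\mathbb R^n_+$.*

In particular, every $z\gg0$ maximizes $V(T,z')-\nu\cdot z'$ over $z'$ for some price vector $\nu$. Linear prices thus support any positive holding of inventories, whatever the fixed charges.

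The next theorem shows that complementarity is the exact condition for concavity.

**Theorem 3.** *The following statements are equivalent.*

(a) *The goods are gross complements.*

(b) *$V(T,\cdot)$ is concave for every $T$ and every submodular storage cost.*

(c) *$V(T,\cdot)$ is concave for every $T$ and every storage cost of the form $\sum_ik_i\mathbf 1_{\{S_i>\sigma_i\}}$, with $k_i,\sigma_i\ge0$.*

*Submodularity cannot be dropped from* (b). *If $n\ge2$, then for any $\pi$ and $c$ satisfying* (H) *and all small $T$, the cost $\mathbf 1_{\{S_1>T,\ S_2>T\}}$ makes $V(T,\cdot)$ non-concave.*

The economic reason is as follows. When two stocks each incur a rent and the goods compete, the firm does better to clear one stock first than to hurry both. The choice of which goes first creates a convex kink in the value. When the goods are complements, hurrying one makes it no harder to hurry the other.

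**Example.** Take two copies of the example of Chazal et al. (2008) and couple the demands:

$$\pi(x)=\sum_{i=1}^2 2(1-e^{-x_i})+\kappa(1-e^{-x_1})(1-e^{-x_2}),\qquad c(y)=\sum_{i=1}^2\frac{y_i^2+y_i}2,\qquad|\kappa|<1.$$

Assumption (H) holds with $b=0$. For $\kappa\ge0$ the revenue is supermodular, so Theorem 2 applies. When both rates are large, $\Pi=\pi$, and $\partial_2D_1$ has the sign of $-\kappa$ at the corresponding prices. Hence (b) holds exactly when $\kappa\ge0$.

**Corollary 4.** *Under the assumptions of Theorem 2, let $S$ be the optimal plan for $(T,z)$, and let $A=\{i\mid S_i(0)<z_i\}$ be the set of goods sold in bulk.*

1. *$S$ is also the optimal plan for $(T,z')$ whenever $z_i'\ge S_i(0)$ for $i\in A$ and $z_i'=z_i$ for $i\notin A$.*
2. *If $\Pi$ is additive and $(T,z)\le(T',z')$, then $S$ lies below the optimal plan for $(T',z')$.*

Item 1 is the threshold property for several goods. For $n=1$, item 2 shows that the threshold $\bar s_0(T)$ of Chazal et al. (2008) is non-decreasing in $T$.

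### 3.2. The backward characterization

First order conditions are usually shown to be sufficient through concavity, as in Mangasarian (1966). Here they are sufficient without convexity of $s$.

**Proposition 5.** *Assume that the goods are gross complements and that the storage cost is submodular and $C^1$. A plan $S$ for $(T,z)$ is optimal if and only if there is a continuous $p:[0,T]\to\mathbb R^n$, with $p\gg b$ on $(0,T]$, such that $S(t)=\int_t^TD(p(u))\,du$,*

$$e^{-\lambda t}p(t)=e^{-\lambda T}p(T)-\int_t^Te^{-\lambda u}\,\nabla s\Big(\int_u^TD(p(v))\,dv\Big)du\qquad\forall t\in[0,T], \tag{3}$$

*and $p_i(0)=b_i$ whenever $S_i(0)<z_i$.*

**Proof.** See Appendix A. □

## 4. Constructive resolution of the planning problem

Equation (3) is not available with fixed charges. In that case we let the firm rent space in units of size $\varepsilon>0$ and decide when to release each unit.

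Fix $(T,z)$ and an integer $N\ge1$ with $N\varepsilon\ge\max_iz_i$. Consider the polytope

$$\mathcal W\triangleq\{w\in\mathbb R^{n\times N}\mid 1-e^{-\lambda T}\ge w_{i1}\ge\dots\ge w_{iN}\ge0\ \ \forall i\}.$$

The $k$-th unit of space for good $i$ is released at the date $t$ given by $1-e^{-\lambda t}=w_{ik}$. The capacity schedule is therefore

$$K^w_i(t)\triangleq\varepsilon\,\#\{k\mid w_{ik}>1-e^{-\lambda t}\}.$$

Define

$$\Phi(w)\triangleq\sup\{R(S)\mid S\text{ is a plan for }(T,z),\ S\le K^w\}-C(K^w).$$

The supremum is an ordinary concave control problem in which $s$ does not appear. The term $C(K^w)$ requires at most $nN$ evaluations of $s$.

**Theorem 6.** *Under the assumptions of Theorem 2, $\Phi$ is concave on $\mathcal W$, and*

$$V(T,z)-nM\varepsilon\ \le\ V_0(T,z)+\sup_{\mathcal W}\Phi\ \le\ V(T,z).$$

The program has $nN$ variables, whereas a grid of the same mesh on the state space has order $N^n$ points. The error bound does not involve $s$, $T$ or $\lambda$.

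## 5. Proofs of Theorems 2, 3 and 6

In Sections 5.1–5.5 and in Appendix A, the goods are gross complements and $s$ is submodular. There we write $\Pi$ and $s$ for $\tilde\Pi$ and $\tilde s$, measure prices from $b$, and define $H$ and $D$ accordingly. Both hypotheses, and Eq. (3), are unaffected by this change. We then have $\Pi(0)=0$ and, on $\mathbb R^n_+$,

$$0<\partial_i\Pi\le M,\qquad 0\le\Pi(\xi)=o(|\xi|).$$

If nonnegative rates $\xi^k$ are bounded in $L^1$, the functions $\Pi(\xi^k)$ are therefore uniformly integrable. For such rates,

$$\xi^k\to\xi\text{ a.e.}\ \Longrightarrow\ \int_0^Te^{-\lambda t}\Pi(\xi^k)\,dt\to\int_0^Te^{-\lambda t}\Pi(\xi)\,dt. \tag{4}$$

### 5.1. Planning under a capacity schedule

Call a path $Y$ *priced* if $Y(t)=\int_t^TD(p(u))\,du$ for some bounded $p:(0,T)\to(0,\infty)^n$ such that $e^{-\lambda t}p(t)$ is non-decreasing. Each $p_i$ is then strictly increasing, and the rate $D(p)$ is nonnegative and non-increasing. Priced paths are extended by 0 after their horizon, which changes neither $R$ nor $C$.

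**Proposition 7.** *Let $K$ be a path with horizon $T$. There is a priced path $Y\le K$, with price $p$ and rate $\delta$, such that every path $S\le K$ with rate $\xi$ satisfies:*

1. *$R(S)\le R(Y)$, with equality only if $S=Y$;*
2. *$\int_0^Te^{-\lambda t}p\cdot(\xi-\delta)\,dt\le0$.*

**Proof.** *Step 1: the best nonnegative rate.* Let $\mathcal K$ be the set of integrable $\xi\ge0$ with $\int_t^T\xi\le K(t)$ for all $t$. It is convex and bounded in $L^1$. Take a maximizing sequence for $\int_0^Te^{-\lambda t}\Pi(\xi)\,dt$ on $\mathcal K$.

By the theorem of Komlós (1967), a bounded sequence in $L^1$ has a subsequence whose Cesàro means converge a.e. Call the limit $\delta$. The means are still maximizing, by concavity. So $\delta\in\mathcal K$ by Fatou's lemma, and $\delta$ is a maximizer by (4). Put

$$Y(t)=\int_t^T\delta,\qquad g_i(t)=e^{-\lambda t}\partial_i\Pi(\delta(t))\in(0,M].$$

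Since $\mathcal K$ is a product over the goods, the first order condition reads

$$\int_0^Tg_i\,(\xi_i-\delta_i)\,dt\le0\qquad\forall\xi\in\mathcal K,\ \forall i. \tag{5}$$

*Step 2: $Y$ is priced.* Let $t_1<t_2$ be Lebesgue points of $\delta_i$, $g_i$ and $g_i\delta_i$. Remove the mass of $\delta_i$ on $(t_2,t_2+h)$ and spread it uniformly on $(t_1,t_1+h)$. For small $h$ this can only lower the inventory, so it is feasible. Dividing (5) by $h$ and letting $h\to0$ gives $g_i(t_1)\le g_i(t_2)$ if $\delta_i(t_2)>0$.

Define $m_i(t)=\operatorname{ess\,sup}_{(0,t)}g_i$ and $p=e^{\lambda t}m$. Then $g_i\le m_i$ a.e., with equality a.e. on $\{\delta_i>0\}$. By (1), $\delta=D(p)$ a.e. We modify $\delta$ on a null set so that this holds everywhere.

*Step 3: $g_i$ is unimodal.* As $\delta_i$ is non-increasing, there is $T_i\in[0,T]$ with $\delta_i>0$ on $(0,T_i)$ and $\delta_i=0$ on $(T_i,T)$. On $(0,T_i)$ the function $g_i=m_i$ is non-decreasing. On $(T_i,T)$ it is strictly decreasing, because of the discount factor and the implication

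$$q\le q',\quad D_i(q)=0\quad\Longrightarrow\quad\partial_i\Pi(D(q'))\le\partial_i\Pi(D(q)).$$

To prove this implication, put $\theta=\partial_i\Pi(D(q))\in(0,q_i]$. Let $\hat q$ and $\hat q'$ be $q$ and $q'$ with the $i$-th coordinate replaced by $\theta$. By (1), $D(\hat q)=D(q)$. By complementarity, $D_i(\hat q')=0$. By (1) again, $D(q')=D(\hat q')$ and $\partial_i\Pi(D(\hat q'))\le\theta$.

Put $\bar\ell=\operatorname{ess\,sup}g_i$. For $0<\ell<\bar\ell$ we obtain, up to null sets,

$$\{g_i>\ell\}=(\alpha_\ell,\beta_\ell),\qquad\{m_i>\ell\}=(\alpha_\ell,T),$$

where $\alpha_\ell<\beta_\ell$ and $\alpha_\ell\le T_i\le\beta_\ell$.

*Step 4: $Y_i(\alpha_\ell)=K_i(\alpha_\ell)$.* Write $\alpha=\alpha_\ell$ and suppose that $Y_i(\alpha)<K_i(\alpha)$. If $\alpha=0$, add $\mathbf 1_{(0,h)}$ to $\delta_i$. If $\alpha>0$, move the positive mass of $\delta_i$ on $(\alpha-h,\alpha)$, where $g_i\le\ell$, to $(\alpha,\alpha+h)$, where $g_i>\ell$. By continuity of $Y_i$ and $K_i$, either change is feasible for small $h$. Either one contradicts (5).

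*Step 5: conclusion.* Let $S\le K$ be any path, with rate $\xi$. By Fubini's theorem, Step 4 and $Y_i(\beta_\ell)=0$,

$$\int_0^Tg_i(\xi_i-\delta_i)\,dt=\int_0^{\bar\ell}\big[S_i(\alpha_\ell)-K_i(\alpha_\ell)-S_i(\beta_\ell)\big]\,d\ell\le0.$$

The same computation with $m_i$ in place of $g_i$, and $T$ in place of $\beta_\ell$, gives item 2. The inequality in item 1 follows from

$$\Pi(\xi)\le\Pi(\delta)+\nabla\Pi(\delta)\cdot(\xi-\delta).$$

Suppose that $R(S)=R(Y)$. Then $S_i(\beta_\ell)=0$ for a.e. $\ell$. Since $g_i$ is strictly decreasing on $(T_i,T)$ and $S_i$ is continuous, $S_i=0$ on $[T_i,T]$. So, for a.e. $t$, $\xi_i(t)=0$ whenever $\delta_i(t)=0$, and the segment from $\delta(t)$ to $\xi(t)$ has an initial part in $\mathbb R^n_+$. Equality also forces $\Pi$ to be affine on this segment. Strict concavity gives $\xi=\delta$ a.e., and so $S=Y$. □

### 5.2. An additive majorant of the net profit

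**Proposition 8.** *Let $p:(0,T)\to(0,\infty)^n$ be bounded and non-decreasing. There are concave, non-decreasing, Lipschitz functions $f_i:\mathbb R_+\to\mathbb R_+$ with $f_i(0)=0$ such that*

$$\Pi(\xi)\ \le\ \sum_if_i(\xi_i)\ \le\ H(p(t))+p(t)\cdot\xi\qquad\forall\xi\ge0,\ \forall t\in(0,T). \tag{6}$$

**Proof.** Choose $\bar p$ above $(M,\dots,M)$ and above all values of $p$, so that $H(\bar p)=0$. The values of $p$ together with $\bar p$ form a totally ordered set. Take its closure in $(0,\infty)^n$, fill the gaps with segments, and parametrize by the norm. This gives a non-decreasing Lipschitz curve $\gamma:J\to(0,\infty)^n$ through all the points $p(t)$. The interval $J$ has a largest element $\bar r$, and $\gamma(\bar r)=\bar p$. Define

$$h_i(r)=\int_r^{\bar r}D_i(\gamma(\rho))\,\dot\gamma_i(\rho)\,d\rho,\qquad f_i(a)=\inf_{r\in J}\{h_i(r)+\gamma_i(r)\,a\}.$$

Since $h_i\ge0=h_i(\bar r)$ and $0<\gamma_i\le\bar p_i$, the $f_i$ are concave, non-decreasing and Lipschitz, and vanish at 0. Moreover $\sum_ih_i(r)=H(\gamma(r))$. Using the same $r$ for all $i$, with $\gamma(r)=p(t)$, gives the second inequality in (6).

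For the first one, take any $r_1,\dots,r_n\in J$ and put $q_i=\gamma_i(r_i)$. The curve $\rho\mapsto q\vee\gamma(\rho)$ goes from $q$ to $\bar p$, and its $i$-th coordinate is $\gamma_i(\max\{\rho,r_i\})$. By complementarity,

$$H(q)=\sum_i\int_{r_i}^{\bar r}D_i(q\vee\gamma(\rho))\,\dot\gamma_i(\rho)\,d\rho\le\sum_ih_i(r_i).$$

Hence $\Pi(\xi)\le H(q)+q\cdot\xi\le\sum_i[h_i(r_i)+\gamma_i(r_i)\xi_i]$. Now minimize over each $r_i$ separately. □

### 5.3. Averaging two plans

For a non-increasing path $S$ that reaches 0, and for $\sigma\ge0$, put

$$t_i^S(\sigma)\triangleq\min\{t\ge0\mid S_i(t)\le\sigma\},\qquad u_i^S(\sigma)\triangleq e^{-\lambda t_i^S(\sigma)} .$$

Thus $u_i^S(\sigma)=1$ for $\sigma\ge S_i(0)$, and a lower path has a larger $u$.

**Proposition 9.** *Let $S^0,S^1$ be priced paths with horizons $T^0,T^1$. There is a priced path $Y$ with horizon $\bar T=(T^0+T^1)/2$ such that*

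$$Y(0)\le\frac{S^0(0)+S^1(0)}2,\qquad u^Y\ge\frac{u^{S^0}+u^{S^1}}2,\qquad R(Y)\ge\frac{R(S^0)+R(S^1)}2 .$$

*The last inequality is strict unless $S^0=S^1$.*

**Proof.** Write $\xi^0,\xi^1$ for the two rates. We use Zarecki's criterion: a continuous strictly monotone function on a compact interval has an absolutely continuous inverse if and only if its derivative is nonzero a.e. (see Rokhlin and Mironenko, 2016, Lemma 3).

*Step 1: an intermediate path $Z$.* Fix $i$, and write $a_k=S^k_i(0)$ and $u^k=u_i^{S^k}$. By symmetry we may assume, for this good, that $a_0\le a_1$. The rate $\xi^k_i$ is positive until $S_i^k$ vanishes. So $u^k$ is absolutely continuous, with $\dot u^k>0$ a.e. on $(0,a_k)$. Put $\bar u=(u^0+u^1)/2$, $\bar a=(a_0+a_1)/2$ and

$$u(\sigma)=\begin{cases}\bar u(\sigma)&\text{if }\sigma\le a_0,\\ \bar u(2\sigma-a_0)&\text{if }\sigma\ge a_0.\end{cases}$$

Then $u\ge\bar u$ and $u(\bar a)=1$. Moreover $u$ is absolutely continuous, with $\dot u>0$ a.e. on $(0,\bar a)$. Hence $u=u_i^Z$ for an absolutely continuous non-increasing function $Z_i$ with $Z_i(0)=\bar a$. It has reached 0 by time $\bar T$, because

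$$u(0)\ge\tfrac12(e^{-\lambda T^0}+e^{-\lambda T^1})\ge e^{-\lambda\bar T}.$$

Doing this for every good defines a path $Z$ with horizon $\bar T$. Let $\zeta$ be its rate.

*Step 2: an inequality for one good.* Let $f$ be concave, non-decreasing and Lipschitz on $\mathbb R_+$, with $f(0)=0$. We claim that

$$\int_0^\infty e^{-\lambda t}f(\zeta_i)\,dt\ \ge\ \frac12\sum_{k=0,1}\int_0^\infty e^{-\lambda t}f(\xi_i^k)\,dt. \tag{7}$$

For $u,v>0$ put $G(u,v)=(v/\lambda)f(\lambda u/v)$. This function is concave, positively homogeneous and non-decreasing in $u$. The rate of $Z_i$ at the level $\sigma$ is $\lambda u/\dot u$, and likewise for $S_i^k$. After a change of variable, (7) becomes

$$\int_0^{\bar a}G(u,\dot u)\,d\sigma\ge\frac12\sum_{k=0,1}\int_0^{a_k}G(u^k,\dot u^k)\,d\sigma .$$

On $(0,a_0)$, concavity gives

$$G(u,\dot u)\ge\tfrac12G(u^0,\dot u^0)+\tfrac12G(u^1,\dot u^1). \tag{8}$$

Above $a_0$ we have $u^0=1$, so that

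$$\int_{a_0}^{\bar a}G(u,\dot u)\,d\sigma=\frac12\int_{a_0}^{a_1}G\Big(\frac{1+u^1}2,\dot u^1\Big)d\sigma\ge\frac12\int_{a_0}^{a_1}G(u^1,\dot u^1)\,d\sigma. \tag{9}$$

This proves (7).

Suppose now that (7) is an equality and that $S_i^0\ne S_i^1$.

- If $a_0<a_1$, equality in (9) shows that, at a.e. level in $(a_0,a_1)$, $f$ is constant between the rate of $S_i^1$ and a strictly larger number.
- If $a_0=a_1$, the two rates differ on a set of levels of positive measure. At a.e. such level, equality in (8) shows that $f$ is affine between them.

Since $S_i^1$ is absolutely continuous, it maps null sets to null sets. In both cases we conclude:

(∗) On a set of times of positive measure, $\xi_i^1(t)$ is positive and belongs to a non-degenerate closed interval on which $f$ is affine.

*Step 3: optimization below $Z$.* Apply Proposition 7 with $K=Z$, and let $Y,p,\delta$ be the result. Since $Y\le Z$, the first two inequalities of the statement hold. Let the $f_i$ be given by Proposition 8 for this $p$. We use in turn item 2 of Proposition 7, the right-hand side of (6), inequality (7), and the left-hand side of (6):

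$$\begin{aligned}R(Y)&=\int_0^{\bar T}e^{-\lambda t}[H(p)+p\cdot\delta]\,dt\ \ge\ \int_0^{\bar T}e^{-\lambda t}[H(p)+p\cdot\zeta]\,dt\\&\ge\sum_i\int_0^{\bar T}e^{-\lambda t}f_i(\zeta_i)\,dt\ \ge\ \frac12\sum_{k,i}\int_0^\infty e^{-\lambda t}f_i(\xi_i^k)\,dt\ \ge\ \frac{R(S^0)+R(S^1)}2 .\end{aligned}$$

*Step 4: strictness.* Suppose that equality holds throughout and that $S_i^0\ne S_i^1$ for some $i$. Label the paths as in Step 1 for this good. Then (∗) holds for $f_i$, and $\Pi(\xi^1(t))=\sum_jf_j(\xi_j^1(t))$ a.e.

At a.e. time given by (∗), the majorant $\sum_jf_j$ touches $\Pi$ at $\xi^1(t)$. It remains a majorant when $f_i$ is replaced by the extension of its affine piece. As $\xi_i^1(t)>0$, the slope of that piece equals $\partial_i\Pi(\xi^1(t))$. By (1), this is the $i$-th price of $S^1$ at time $t$.

That price is strictly increasing in $t$, while the affine pieces of $f_i$ have only countably many slopes. So the set of times in (∗) is null, a contradiction. □

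### 5.4. The storage cost of an average

We use the following theorem of Lovász (1983). If $\varphi$ is a submodular function on the subsets of a finite set $E$, with $\varphi(\emptyset)=0$, then $w\mapsto\int_0^1\varphi(\{e\mid w_e>\ell\})\,d\ell$ is convex on $[0,1]^E$.

**Proposition 10.**

1. *The map $w\mapsto C(K^w)$ is convex and non-decreasing on $\mathcal W$.*
2. *If the priced paths $Y,S^0,S^1$ satisfy $u^Y\ge(u^{S^0}+u^{S^1})/2$, then $C(Y)\le(C(S^0)+C(S^1))/2$.*

**Proof.** 1. Let $E=\{1,\dots,n\}\times\{1,\dots,N\}$. For $B\subset E$, put $S_i^B=\varepsilon\max\{k\mid(i,k)\in B\}$, with $\max\emptyset=0$, and $\varphi(B)=s(S^B)$. We have

$$S^{B\cup B'}=S^B\vee S^{B'},\qquad S^{B\cap B'}\le S^B\wedge S^{B'}.$$

So $\varphi$ is submodular and non-decreasing. The change of variable $\ell=1-e^{-\lambda t}$ gives $\lambda C(K^w)=\int_0^1\varphi(\{w>\ell\})\,d\ell$, and Lovász's theorem applies.

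2. Take $T$ and $N$ large enough for the three paths. To a priced path $S$ associate $w[S]\in\mathcal W$, defined by $w[S]_{ik}=1-u_i^S(k\varepsilon)$. Then $K_i^{w[S]}(t)=\varepsilon\,\#\{k\ge1\mid k\varepsilon<S_i(t)\}$, so that

$$(S_i-\varepsilon)^+\le K_i^{w[S]}\le S_i. \tag{10}$$

By assumption, $w[Y]\le(w[S^0]+w[S^1])/2$. Item 1 and (10) give $C(K^{w[Y]})\le(C(S^0)+C(S^1))/2$. As $\varepsilon\to0$, $K^{w[Y]}$ converges pointwise to $Y$. We conclude by lower semicontinuity of $s$ and Fatou's lemma. □

### 5.5. Proofs of Theorems 2 and 6

**Proof of Theorem 2.** Let $W(T,z)$ be the supremum of $R-C$ over plans for $(T,z)$. For any plan $S$, Proposition 7 with $K=S$ gives a priced plan $Y\le S$. It satisfies $C(Y)\le C(S)$, and $R(Y)>R(S)$ unless $S=Y$. Priced plans vanish at $T$. By (2), it follows that $V=V_0+W$, that $\mathcal F$ and $R-C$ have the same maximizers, and that these are priced. In particular, maximizers have the shape stated in item 1. Also $0\le W\le M|z|$.

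*Existence.* Take a maximizing sequence of priced plans $S^k$. Their rates are non-increasing, hence bounded by $|z|/t$ at time $t$. By Helly's theorem, a subsequence of the rates converges pointwise on $(0,T)$ to some $\xi\ge0$.

Put $S(t)=\int_t^T\xi$. Then $S^k(t)\to S(t)$ for $t>0$, and $S(0)\le z$ by Fatou's lemma. We have $R(S^k)\to R(S)$ by (4), and $C(S)\le\liminf C(S^k)$ by lower semicontinuity. So $S$ is optimal.

*Concavity and uniqueness.* Let $S^k$ be optimal for $(T^k,z^k)$, $k=0,1$. The path $Y$ of Proposition 9 is a plan for the midpoint $(\bar T,\bar z)$. By Propositions 9 and 10,

$$W(\bar T,\bar z)\ge R(Y)-C(Y)\ge\tfrac12W(T^0,z^0)+\tfrac12W(T^1,z^1),$$

and the second inequality is strict unless $S^0=S^1$. Taking $(T^0,z^0)=(T^1,z^1)$ gives uniqueness. In general, $W$ is midpoint concave and locally bounded, hence concave. So is $V=V_0+W$. □

**Proof of Corollary 4.** 1. The function $W(T,\cdot)$ is non-decreasing, and $S$ is a plan for $(T,S(0))$. So $W(T,\cdot)$ is constant on the box between $S(0)$ and $z$. The segment from $S(0)$ to $z'$ has an initial part in this box. Along the segment, $W(T,\cdot)$ is concave, non-decreasing and initially constant, hence constant. Therefore $S$ attains $W(T,z')$.

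2. Let $S'$ be optimal for $(T',z')$. Then $S\wedge S'$ is a plan for $(T,z)$ and $S\vee S'$ is a plan for $(T',z')$. For each good and a.e. $t$, their two rates are those of $S$ and $S'$, possibly exchanged. By additivity, the sum of the two values of $R$ is unchanged. By submodularity, the sum of the two values of $C$ does not increase. Hence $S\wedge S'$ is optimal for $(T,z)$, and it equals $S$ by uniqueness. □

**Proof of Theorem 6.** Write $\Phi(w)=\mathcal R(w)-C(K^w)$. By Proposition 7, the supremum $\mathcal R(w)$ may be restricted to priced plans. For such a plan,

$$S\le K^w\iff 1-u_i^S((k-1)\varepsilon)\le w_{ik}\quad\forall i,k.$$

Suppose that $S^0\le K^{w^0}$ and $S^1\le K^{w^1}$. The plan $Y$ of Proposition 9 then satisfies $Y\le K^{(w^0+w^1)/2}$. So the bounded function $\mathcal R$ is midpoint concave, hence concave. By Proposition 10, $\Phi$ is concave.

If $S\le K^w$, then $C(S)\le C(K^w)$. This gives $\Phi\le W(T,z)$. Conversely, let $S$ be optimal, $w=w[S]$ and $S'_i=(S_i-\varepsilon)^+$. The rates of $S$ and $S'$ differ by at most $n\varepsilon$ in $L^1$, so $R(S')\ge R(S)-nM\varepsilon$. By (10),

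$$\Phi(w)\ge R(S')-C(S)\ge W(T,z)-nM\varepsilon.\qquad\square$$

### 5.6. Proof of Theorem 3

We return to the original $\Pi$, $s$ and prices, and assume only (H). The *support* of a vector is the set of indices of its nonzero coordinates.

**Proposition 11.** *Let $\eta_1,\eta_2\ge0$, and for $A\subset\{1,2\}$ put $q^A=q-\sum_{i\in A}\eta_ie_i$. Assume that every $q^A\gg b$ and that the four vectors $D(q^A)$ have the same support $I\supset\{1,2\}$. Let*

$$k_A=H(q^A)-H(q)\ \text{ for }A\ne\{1,2\},\qquad k_{\{1,2\}}>H(q^{\{1,2\}})-H(q).$$

*Given $T$, put $\sigma=TD(q)$, $A(S)=\{i\in\{1,2\}\mid S_i>\sigma_i\}$ and*

$$s(S)=k_{A(S)}+L\sum_{j\notin I}\mathbf 1_{\{S_j>0\}}.$$

*There is $L\ge0$ such that, for all small $T$, $V(T,\cdot)$ is not concave.*

**Proof.** Since $H$ is non-increasing, $s$ is a storage cost.

*Step 1: an upper bound.* Put $\hat q=\nabla\Pi(D(q))$, which agrees with $q$ on $I$. For $\rho>0$ define

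$$\psi(S)=\hat q\cdot S-\sum_{i=1,2}\eta_i(S_i-\sigma_i)^+-\rho\min_{i=1,2}(S_i-\sigma_i)^+ .$$

This function has five affine pieces. Each gradient is of the form $v=q'+\hat q-q$, where:

- $q'=q^A$ on the region $A(S)=A$, for $A\neq\{1,2\}$;
- $q'=q^{\{1,2\}}-\rho e_1$ or $q'=q^{\{1,2\}}-\rho e_2$ on the region $A(S)=\{1,2\}$.

Fix $\rho$ so small that, on every piece,

$$q'\gg b,\qquad D_i(q')>0\ \text{ for }i\in I,\qquad H(q')\le H(q)+k_{A(S)}.$$

Then $b\ll v\le\hat q$. By Remark 1(2), we can fix $L\ge0$ such that $\Pi(\xi)-v\cdot\xi\le H(q)+L$ for all $\xi\in\mathbb R^n$ and all five gradients. Neither $\rho$ nor $L$ depends on $T$.

If the support of $\xi\in\mathbb R^n$ is contained in $I$, the tangent inequality at $D(q')$ and (1) give the sharper bound $\Pi(\xi)-v\cdot\xi\le H(q')$.

Now take any plan $S$ for $(T,z)$. Two absolutely continuous functions have the same derivative a.e. on the set where they agree. So, for a.e. $t$, we have $-\frac{d}{dt}\psi(S)=v\cdot\xi$ for the piece containing $S(t)$, and $\xi_j(t)=0$ whenever $S_j(t)=0$. Use the bound with $L$ if $S_j(t)>0$ for some $j\notin I$, and the sharper bound otherwise. In both cases,

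$$\Pi(\xi)-s(S)\le H(q)-\frac d{dt}\psi(S)\quad\text{a.e.}$$

The function $\psi(S)-b\cdot S$ is non-decreasing and vanishes at 0, and $H(q)\ge0$. Multiplying by $e^{-\lambda t}$ and integrating by parts, we obtain

$$V(T,z)\le TH(q)+\psi(z). \tag{11}$$

*Step 2: two lower bounds.* Put $h=T^{3/2}$ and, for $i=1,2$, put $z^i=\sigma+he_i$ and $d^i=D(q^{\{i\}})$. Start from $z^i$ with no bulk sale. Use the rate $d^i$ until the time $\tau=h/d^i_i$, and then the constant rate

$$\zeta=\frac{z^i-\tau d^i}{T-\tau}=D(q)+O(h/T).$$

For small $T$ this is a plan, and $\zeta$ has support $I$. Its profit rate is

$$\Pi(d^i)-k_{\{i\}}=H(q)+q^{\{i\}}\cdot d^i\ \text{ before }\tau,\qquad\Pi(\zeta)=H(q)+q\cdot\zeta+o(h/T)\ \text{ after }\tau.$$

Discounting changes the total by $O(T^2)=o(h)$. Therefore

$$V(T,z^i)\ge TH(q)+q\cdot z^i-\eta_ih-o(h)=TH(q)+\psi(z^i)-o(h).$$

At $\bar z=(z^1+z^2)/2$ we have $\psi(\bar z)=\frac12(\psi(z^1)+\psi(z^2))-\rho h/2$. By (11), $V(T,\bar z)<\frac12(V(T,z^1)+V(T,z^2))$ for small $T$. □

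**Proof of Theorem 3.** Theorem 2 shows that (a) implies (b), and (b) contains (c).

Assume that (a) fails. Then some $D_i$ strictly increases between two price vectors that differ only in one coordinate $j$. Since $H$ is convex, $i\ne j$. After relabelling, $D_1(Q+\theta_0e_2)>D_1(Q)$ for some $Q\gg b$ and $\theta_0>0$.

For each value strictly between these two numbers, consider the first $\theta\ge0$ at which $D_1(Q+\theta e_2)$ reaches it. There are only finitely many supports. So we find $\theta<\theta'$ such that $D(Q+\theta e_2)$ and $D(Q+\theta'e_2)$ have the same support $I$, and

$$0<D_1(Q+\theta e_2)<D_1(Q+\theta'e_2).$$

Thus $1\in I$. Also $2\in I$, for otherwise (1) would make the two vectors equal.

Replace the coordinates of $Q$ outside $I$ by $M+1$. By (1), this changes neither vector, and the support of $D$ now remains equal to $I$ near both prices. Put $q=Q+\theta'e_2$ and $\eta_2=\theta'-\theta$. For small $\eta_1>0$, the four vectors $D(q^A)$ have support $I$. Since $D_1(q^{\{2\}})<D_1(q)$, we also have

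$$H(q^{\{1,2\}})-H(q^{\{2\}})<H(q^{\{1\}})-H(q).$$

We may therefore take $k_{\{1,2\}}=k_{\{1\}}+k_{\{2\}}$ in Proposition 11. The resulting cost has the form given in (c), so (c) fails.

For the last assertion, apply Proposition 11 with $q=\nabla\Pi(1,\dots,1)$, $\eta_1=\eta_2=0$ and $k_{\{1,2\}}=1$. □

Theorem 3 shows that complementarity is necessary for concavity of the value. We have not shown that it is necessary for uniqueness of the optimal plan.

## Appendix A. Proof of Proposition 5

We use the normalization of Section 5, so that $b=0$.

*Necessity.* The optimal plan $S$ is priced. Let $\delta$ be its rate, and put

$$\Gamma_i(t)=e^{-\lambda t}\partial_i\Pi(\delta(t))-\int_0^te^{-\lambda u}\partial_is(S(u))\,du,\qquad\nu_i=\max\{0,\operatorname{ess\,sup}\Gamma_i\}.$$

Differentiate $R-C$ at $S$ in the direction of a plan $\int_t^T\xi$, where $\xi\ge0$ and $\int_0^T\xi\le z$. This shows that $\delta_i$ maximizes $\int_0^T\Gamma_i\xi_i$ among such rates, so $\int_0^T\Gamma_i\delta_i=\nu_iz_i$. Hence $\Gamma_i=\nu_i$ a.e. on $\{\delta_i>0\}$, and $\nu_i(z_i-S_i(0))=0$. Define $p$ by

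$$e^{-\lambda t}p(t)=\nu+\int_0^te^{-\lambda u}\nabla s(S(u))\,du .$$

It is non-decreasing, and $p\ge\nabla\Pi(\delta)\gg0$ a.e., so $p\gg0$ on $(0,T]$. By (1), $\delta=D(p)$ a.e. Equation (3) and the condition at time 0 follow.

*Sufficiency.* By (3), $\dot p=\lambda p+\nabla s(S)$, so $S$ is priced. Put $\delta=D(p)$ and

$$\phi(X)=\sum_i\int_0^{X_i}p_i(t_i^S(\sigma))\,d\sigma,\qquad X\in\mathbb R^n_+ .$$

This function is $C^1$ and non-decreasing. The condition at time 0 gives $\phi(z)=\phi(S(0))$.

Fix $X$ and write $t_i=t_i^S(X_i)$. A change of variable gives $\phi(X)\ge\sum_i\int_{t_i}^Tp_i\delta_i\,dt$. For $t>t_i$, the vector $X\wedge S(t)$ lies below $S(t)$ and has the same $i$-th coordinate. By monotonicity and submodularity,

$$s(X)\ge s(X\wedge S(0))=\sum_i\int_{t_i}^T\partial_is(X\wedge S(t))\,\delta_i\,dt\ge\sum_i\int_{t_i}^T\partial_is(S(t))\,\delta_i\,dt .$$

For $0<\varepsilon<T$, put $q_i=p_i(t_i\vee\varepsilon)$. Integrating $\nabla H$ along $q\vee p(t)$ and using complementarity, we get

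$$H(q)-H(p(T))=\sum_i\int_{t_i\vee\varepsilon}^TD_i(q\vee p(t))\,\dot p_i\,dt\le\sum_i\int_{t_i}^T\delta_i\,\dot p_i\,dt\le\lambda\phi(X)+s(X).$$

As $\varepsilon\to0$, $q$ tends to $\nabla\phi(X)$. Since $\Pi(\xi)\le H(q)+q\cdot\xi$ for $\xi\ge0$, we obtain

$$\Pi(\xi)-s(X)\le H(p(T))+\lambda\phi(X)+\nabla\phi(X)\cdot\xi\qquad\forall X,\xi\ge0. \tag{A.1}$$

Equality holds at $(X,\xi)=(S(t),\delta(t))$ for $0<t<T$. Indeed, $\nabla\phi(S(t))\cdot\delta(t)=p(t)\cdot\delta(t)$, and

$$H(p(t))-H(p(T))=\int_t^T\delta\cdot\dot p\,du=\lambda\phi(S(t))+s(S(t)).$$

Multiply (A.1) by $e^{-\lambda t}$ and integrate along any priced plan $Y$. This gives

$$R(Y)-C(Y)\le\frac{1-e^{-\lambda T}}\lambda H(p(T))+\phi(z),$$

with equality for $Y=S$. The optimal plan is priced, so $S$ is optimal. □

## References

Alberti, G., Bellettini, G., 1998. A nonlocal anisotropic model for phase transitions. Part I: The optimal profile problem. Mathematische Annalen 310, 527–560.

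Arrow, K.J., Karlin, S., Scarf, H., 1958. Studies in the Mathematical Theory of Inventory and Production. Stanford University Press, Stanford.

Bach, F., 2019. Submodular functions: from discrete to continuous domains. Mathematical Programming 175, 419–459.

Carlen, E.A., Carvalho, M.C., Esposito, R., Lebowitz, J.L., Marra, R., 2009. Displacement convexity and minimal fronts at phase boundaries. Archive for Rational Mechanics and Analysis 194, 823–847.

Carlier, G., 2003. On a class of multidimensional optimal transportation problems. Journal of Convex Analysis 10, 517–529.

Chazal, M., Jouini, E., Tahraoui, R., 2003. Production planning and inventories optimization with a general storage cost function. Nonlinear Analysis 54, 1365–1395.

Chazal, M., Jouini, E., Tahraoui, R., 2008. Production planning and inventories optimization: A backward approach in the convex storage cost case. Journal of Mathematical Economics 44, 997–1023.

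Feichtinger, G., Hartl, R., 1985. Optimal pricing and production in an inventory model. European Journal of Operational Research 19, 45–56.

George, J.M., Harrison, J.M., 2001. Dynamic control of a queue with adjustable service rate. Operations Research 49, 720–731.

Komlós, J., 1967. A generalization of a problem of Steinhaus. Acta Mathematica Academiae Scientiarum Hungaricae 18, 217–229.

Lorentz, G.G., 1953. An inequality for rearrangements. American Mathematical Monthly 60, 176–179.

Lovász, L., 1983. Submodular functions and convexity. In: Bachem, A., Grötschel, M., Korte, B. (Eds.), Mathematical Programming: The State of the Art. Springer, Berlin, pp. 235–257.

Mangasarian, O.L., 1966. Sufficient conditions for the optimal control of nonlinear systems. SIAM Journal on Control 4, 139–152.

McCann, R.J., 1997. A convexity principle for interacting gases. Advances in Mathematics 128, 153–179.

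Pekelman, D., 1974. Simultaneous price-production decisions. Operations Research 22, 788–794.

Rokhlin, D.B., Mironenko, G., 2016. Optimal production and pricing strategies in a dynamic model of monopolistic firm. arXiv:1601.04264.

Stidham, S., Weber, R.R., 1989. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. Operations Research 37, 611–625.

Topkis, D.M., 1978. Minimizing a submodular function on a lattice. Operations Research 26, 305–321.
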